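\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\LTSP}{\textbf{LTSP}\xspace}
\newcommand{\SLTSP}{\textbf{S-LTSP}\xspace}
\newcommand{\Split}{\texttt{Split}\xspace}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Complexity and Approximability of the\\ Serpentine Tape Scheduling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Linear Tape Scheduling Problem asks for the order in which files should be read from a magnetic tape so that the sum of the response times is minimized. Its known exact algorithms handle one track, whereas real tapes have many tracks of alternating direction. In this article, we study the multi-track problem, left open by Cardonha and Villa Real, for a tape of constant speed and a list of $N$ requests that are all available at time zero. If track changes are free, we solve the problem on $k$ tracks exactly in time $N^{O(k)}$, even when each reversal of the tape incurs a penalty. This case is therefore polynomial for every fixed number of tracks. We also show that the problem is W[1]-hard in $k$ and that the linear exponent is optimal under the Exponential Time Hypothesis. Finally, if reversals are free, we give a polynomial-time approximation scheme for an unbounded number of tracks, even when each track change incurs a uniform penalty.
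\end{abstract}

\section{Introduction}

A serpentine tape holds its data on parallel tracks that run alternately from left to right and from right to left. The drive reads one track at a time, and it retrieves a file by traversing it in the direction of its track. Moving from one file to another can take minutes, so the quality of service of a tape archive depends heavily on the order in which requests are served.

\citet{CV18} studied the minimization of the sum of the response times on a single track, under the name Linear Tape Scheduling Problem (\LTSP). They left two main questions: the complexity of \LTSP, and its extension to serpentine tapes. \citet{HSS22} and \citet{CCV21} answered the first with polynomial-time dynamic programs. Both programs use the fact that an optimal schedule is one sweep with a laminar family of detours. This structure is lost on several tracks, where files overlap, compete for the same pass of the head, and are read in both directions. \citet{HSS22} name the single track as the main limitation of the model and point out that the serpentine case is close to NP-hard routing problems. We know of no polynomial-time exact algorithm for it, even with two tracks.

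We keep the other assumptions of \LTSP. The tape moves at constant speed, a file is read without interruption, and the input is a list of $N$ read requests released at time zero. We also allow two mechanical penalties, both of which are zero in the original model: a delay $U$ for each reversal of the tape and a delay $\gamma$ for each change of track. We call the resulting problem \SLTSP.

In this article, we prove three results, all of which apply when $U=\gamma=0$.
\begin{itemize}
\item If $\gamma=0$ and $U$ is arbitrary, \SLTSP on $k$ tracks can be solved exactly in time $N^{O(k)}$ (Theorem~\ref{thm:exact}). The same bound holds for any number of tracks if at most $k$ requested files overlap at each position.
\item \SLTSP is W[1]-hard in the number $k$ of tracks, and the exponent cannot be reduced to $o(k)$ unless the Exponential Time Hypothesis (ETH) fails (Theorem~\ref{thm:hard}). This holds for $U=\gamma=0$ and one request per file.
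\item If $U=0$ and $\gamma$ is arbitrary, \SLTSP has a polynomial-time approximation scheme (PTAS) when the number of tracks is part of the input (Theorem~\ref{thm:ptas}).
\end{itemize}
The exact algorithm rests on a property that takes the place of laminarity: in an optimal schedule, every file contains a point that the head crosses only $O(k)$ times before the file is read. Our results concern computational complexity. The exponents of both algorithms are too large for direct use in a drive, and we report no experiments.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:description} defines the problem. Section~\ref{sec:theory} contains the results and their proofs, and Section~\ref{sec:conclusion} lists the questions that remain.

\section{Related work}\label{sec:related}

For a single track, \citet{CV18} gave 3-approximation algorithms and solved the case of equal file sizes with at most one request per file. The exact algorithm of \citet{HSS22} takes time $O(N^4)$ and allows reversal penalties. \citet{CCV21} found a quartic algorithm independently and derived a fully polynomial approximation scheme for weighted files. These two articles are the closest to ours. Work on serpentine tapes has concentrated on estimates of seek times and on heuristics \citep{HS96,SM99}.

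With $U=\gamma=0$ and no bound on the number of tracks, \SLTSP is a Dial-a-Ride Problem on a line with one vehicle of capacity one, where each file is a ride. Shortest tours for that problem can be computed in polynomial time \citep{AK88}, but minimizing the sum of the completion times is NP-hard \citep{PLSSS04}. Theorems~\ref{thm:exact} and~\ref{thm:hard} determine how the complexity depends on the overlap of the rides.

The Traveling Repairman Problem is the analogous problem for requests located at points. It is polynomial on a line \citep{ACPPP86}, and \citet{S21} gave a PTAS for trees and for the Euclidean plane.

We borrow several techniques. The proof of our structural result adapts the column construction of \citet{PRV04}, which was designed to bound the number of colors used by first-fit on interval graphs. There, all columns advance together, one color at a time; here, each position has its own count of crossings, driven by the head. Our PTAS follows \citet{S21} in reducing the problem to tours with a constant number of segments, which may revisit the requests of earlier tours. It also uses a shifted dissection in the spirit of \citet{A98}, with the deterministic shifts of \citet{C98}. Our lower bound starts from the Grid Tiling problem of \citet{M07}.

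\section{Problem description}\label{sec:description}

A tape consists of tracks, each of which is a copy of the interval $[0,m]$ with a reading direction. Let $\F$ be the set of requested files. File $f$ occupies an interval $[l(f),r(f)]$ of one track, with integer endpoints and \emph{size} $s(f)=r(f)-l(f)>0$. Files on the same track have disjoint interiors. The head reads $f$ by moving from its \emph{entry} $a(f)$ to its \emph{exit} $b(f)$, which are the two endpoints in the order given by the track. Unless a track is mentioned, we identify a file with its interval. The \emph{depth} of an instance is the largest number of files whose interiors share a point. It is at most the number of tracks.

File $f$ has $n(f)\ge1$ requests. We write $n(X)=\sum_{f\in X}n(f)$ and $N=n(\F)$, and we assume $N\ge2$. As in \citet{CV18} and \citet{HSS22}, requests are listed individually, so the input has length at least $N$. Positions and penalties are nonnegative integers written in binary, and running times count arithmetic operations on numbers of polynomial length.

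The head has unit speed. It starts at position $m$ of a given track, heading left, and we represent this state by a dummy file $f_0$ of size zero. Between two consecutive files $f$ and $g$, the head performs a \emph{seek}, which is a monotone movement from $b(f)$ to $a(g)$. Let $\mathrm{rev}(f,g)$ be the number of changes in the sequence formed by the directions of $f$, of the seek (omitted if its length is zero), and of $g$. The time between starting $f$ and starting $g$ is
\[
\tau(f,g)=s(f)+|b(f)-a(g)|+U\,\mathrm{rev}(f,g)+\gamma\,[\text{$f$ and $g$ lie on different tracks}].
\]
No movement of the head reads $f$ and then starts $g$ any sooner. Hence $\tau$ satisfies the triangle inequality, and deleting a file from a sequence delays no other file.

A \emph{schedule} is an ordering $f_1,\dots,f_{|\F|}$ of $\F$. We denote by $\sigma_i$ the seek from $f_{i-1}$ to $f_i$. A request is \emph{pending} until its file starts to be read, and that moment is its response time. Thus the sum of the response times is
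\begin{equation}\label{eq:objective}
v=\sum_{i=1}^{|\F|}P_i\,\tau(f_{i-1},f_i),\qquad\text{where } P_i=\sum_{j\ge i}n(f_j).
\end{equation}

\begin{definition}[Serpentine Tape Scheduling Problem (\SLTSP)]
Given the files, the requests, and the penalties $U$ and $\gamma$, find a schedule that minimizes \eqref{eq:objective}.
\end{definition}

We write $\OPT$ for the optimal value. Measuring response times at the end of each read adds the constant $\sum_f n(f)s(f)$ to every schedule, so all our results also hold under that convention.

\section{Theoretical results and algorithms}\label{sec:theory}

\subsection{Structural results}\label{sec:structure}

In this subsection, $\gamma=0$, the penalty $U$ is arbitrary, the depth is at most $k$, and $f_1,\dots,f_{|\F|}$ is an optimal schedule. Cut $[-1,m+1]$ at $0$, at $m$, and at all endpoints of files, and call the pieces \emph{cells}. Every file and every seek of positive length is a union of consecutive cells, and every cell belongs to at most $k$ files.

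\begin{proposition}\label{prop:free}
If $j\ge i$ and the seek $\sigma_i$ has the direction of $f_j$, then $\sigma_i$ does not contain $f_j$.
\end{proposition}
\begin{proof}
For $j=i$, the seek stops at the entry of $f_j$. Suppose that $j>i$ and that $\sigma_i$ contains $f_j$. Reading $f_j$ during $\sigma_i$ does not change the movement of the head, so $\tau(f_{i-1},f_j)+\tau(f_j,f_i)=\tau(f_{i-1},f_i)$. Removing $f_j$ from its old place delays no file. The requests of $f_j$ are now served strictly earlier, which contradicts optimality.
\end{proof}

This does not immediately limit the number of passes over an unread file, because on each pass the head may read some other file or turn around. The next proposition gives such a limit.

\begin{proposition}\label{prop:cell}
Every file $f_j$ contains a cell that is crossed by at most $40k$ of the seeks $\sigma_1,\dots,\sigma_j$.
\end{proposition}
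\begin{proof}
We run an accounting process along the schedule. Each cell is either live or dead and holds a nonnegative number of credits. To \emph{prune} is to repeat the following step for as long as possible: kill a live cell that has no credit, provided that every unread file still contains a live cell afterwards. Initially all cells are live and have no credit, and we prune once. \emph{Stage} $i$ then has three steps.
\begin{enumerate}
\item Each cell crossed by $\sigma_i$ loses one credit, if it has one.
\item Each cell of $f_i$ gains $10$ credits, and $f_i$ is declared read.
\item We prune.
\end{enumerate}
Let $L_i$ be the set of live cells at the start of stage $i$. These sets decrease with $i$, and they have two properties.
\begin{itemize}
\item[(a)] Every file $f_p$ with $p\ge i$ contains a cell of $L_i$.
\item[(b)] If $x\in L_i$ has no credit at the start of stage $i$, then $x$ is the only cell of $L_i$ in some file $f_p$ with $p\ge i$.
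\end{itemize}

By (a), we can choose a cell $x\in L_j$ in $f_j$. From now on we consider only the stages $1,\dots,j$, during which $x$ is live. The \emph{neighbors} of $x$ in stage $i$ are the closest cells of $L_i$ on its left and on its right, if they exist. Stage $i$ is \emph{near} if $f_i$ contains $x$ or one of these neighbors. Let $Q$ be the number of near stages, and let $M$ be the number of seeks that cross $x$.

\begin{lemma}\label{lem:M}
$M\le 13k+2Q$.
\end{lemma}
\begin{proof}
Cell $x$ gains at most $10k$ credits, so at most $10k$ seeks cross it while it has credit. To count the other crossings, divide the stages into at most $k$ phases, ending a phase whenever the file of the stage contains $x$. In a phase, $x$ gains credit only in the last stage. Hence the stages of the phase that start with no credit at $x$, if there are any, form a final range $i_0,\dots,i_1$. Let $Q'$ be the number of near stages in this range.

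By (b), there is a file $g=f_p$ with $p\ge i_0$ whose only cell in $L_{i_0}$ is $x$. Since $g$ contains $x$, we have $p\ge i_1$. We claim that a stage $i$ of the range is near if $f_i$ shares a cell with $g$. Indeed, $f_i$ contains a cell $u\in L_i$. If $u\ne x$, then $u$ lies outside $g$, say on its left. The left neighbor of $x$ also lies to the left of $g$, and it does not lie to the left of $u$. Since $f_i$ extends from $u$ into $g$, it contains that neighbor.

None of $f_{i_0},\dots,f_{i_1-1}$ contains $x$, so the seeks of the range that cross $x$ alternate in direction. Consider a seek $\sigma_i$ with $i_0<i\le i_1$ that crosses $x$ in the direction of $g$. By Proposition~\ref{prop:free}, it does not contain $g$, so one of its ends lies in the interior of $g$. Therefore $f_{i-1}$ or $f_i$ shares a cell with $g$, and we charge $\sigma_i$ to the corresponding near stage. By alternation, two consecutive seeks of the range cannot both cross $x$ in the direction of $g$, so no stage is charged twice.

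Including $\sigma_{i_0}$, at most $Q'+1$ seeks of the range cross $x$ in the direction of $g$. Thus at most $2Q'+3$ cross it in total. The lemma follows by summing over the phases.
\end{proof}

\begin{lemma}\label{lem:Q}
$Q\le 7k/2+M/4$.
\end{lemma}
\begin{proof}
Each cell $y$ that is ever the left neighbor of $x$ has this role during a range of consecutive stages, and these ranges are disjoint. In the range of $y$, let $q_y$ count the stages whose file contains $y$, let $r_y$ count the stages whose file contains $x$, and let $M_y$ count the seeks that cross $x$. Then $\sum_y r_y\le k$ and $\sum_y M_y\le M$. At most one range contains stage $j$, and for its cell we use the bound $q_y\le k$.

Any other cell $y$ is killed in the last stage $e$ of its range. Suppose that $q_y>0$, and let $p$ be the first stage of the range whose file contains $y$. The cell gains $10q_y$ credits in stages $p,\dots,e$ and has none when it is killed. Hence at least $10q_y$ of the seeks $\sigma_{p+1},\dots,\sigma_e$ cross $y$. At most $M_y$ of them also cross $x$.

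Each remaining seek has an end between the cells $y$ and $x$. This end is the entry or the exit of a file $f_i$ with $p\le i\le e$. That file contains a cell of $L_i$, and no such cell lies strictly between $y$ and $x$, so $f_i$ contains $y$ or $x$. Every file is adjacent to at most two seeks in the schedule. Therefore
\[
10q_y\le M_y+2q_y+2r_y .
\]
Summing gives $\sum_y q_y\le k+(M+2k)/8$. The same bound holds for the right neighbors, and at most $k$ stages have a file that contains $x$. Thus $Q\le 3k+(M+2k)/4$.
\end{proof}

Lemmas~\ref{lem:M} and~\ref{lem:Q} give $M\le 20k+M/2$, so $M\le40k$.
\end{proof}

Proposition~\ref{prop:cell} yields a recursive decomposition of the schedule. For cells $x<y$, let $\F(x,y)$ be the set of files all of whose cells lie strictly between $x$ and $y$. We call the pair $(x,y)$ \emph{good} if $\F(x,y)$ is empty, or if each of $x$ and $y$ is crossed by at most $40k$ seeks before the last file of $\F(x,y)$ is read. The pair of outermost cells is good, as they are never crossed.

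\begin{corollary}\label{cor:split}
Let $(x,y)$ be a good pair with $\F(x,y)\neq\emptyset$.
\begin{itemize}
\item[(i)] The files of $\F(x,y)$ form at most $82k+1$ maximal blocks of consecutive files in the schedule.
\item[(ii)] There is a cell $z$ with $x<z<y$ such that $(x,z)$ and $(z,y)$ are good.
\end{itemize}
\end{corollary}
\begin{proof}
Suppose that a block starts with $f_i$, where $i>1$. Then $f_{i-1}\notin\F(x,y)$. Either $f_{i-1}$ is one of the at most $2k$ files that contain $x$ or $y$, or $\sigma_i$ crosses $x$ or $y$. This proves (i). For (ii), let $z$ be the cell given by Proposition~\ref{prop:cell} for the last file of $\F(x,y)$ in the schedule. Both $\F(x,z)$ and $\F(z,y)$ are subsets of $\F(x,y)$, so both pairs are good.
\end{proof}

\subsection{Algorithms and approximability}

\subsubsection*{Tractable scenarios}

By \eqref{eq:objective}, the cost of a step depends only on its two files and on the number of pending requests. We use this number to position partial schedules relative to each other.

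A \emph{placement} of a set $X\subseteq\F$ assigns to each $f\in X$ an interval $(P(f)-n(f),P(f)]\subseteq(0,N]$ with integer ends, so that these intervals are pairwise disjoint. File $g$ \emph{follows} $f$ if the upper end of the interval of $g$ equals the lower end of the interval of $f$. The \emph{cost} of the placement is the sum of $P(g)\tau(f,g)$ over all pairs in which $g$ follows $f$. A \emph{run} is a maximal sequence of files in which each follows its predecessor. The \emph{signature} of the placement lists, for each run, its first file, its last file, and the union of its intervals.

The placements of $\F$ correspond exactly to the schedules, through $P(f_i)=P_i$. The value of a schedule is the cost of its placement plus $N\tau(f_0,f_1)$, and this last term is determined by the signature.

Now consider placements of several disjoint sets. Their union is a placement if and only if the intervals of all their runs are disjoint. In that case, a file follows a file of another set only where one run ends and another begins. Therefore the signatures of the parts determine whether the union is a placement, what its signature is, and by how much its cost exceeds the sum of the costs of the parts. Algorithm~\ref{alg:split} relies on this observation.

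\begin{algorithm}[ht]
\caption{\Split}\label{alg:split}
\begin{algorithmic}
\For{each pair of cells $x<y$, in increasing order of the number of cells between them}
  \If{$\F(x,y)=\emptyset$}
    \State let the table $T(x,y)$ contain only the empty placement
  \Else
    \For{each cell $z$ with $x<z<y$, each $A\in T(x,z)$, and each $B\in T(z,y)$}
      \For{each placement $C$ of the files of $\F(x,y)$ that contain $z$}
        \If{$A\cup B\cup C$ is a placement with at most $82k+1$ runs}
          \State add it to $T(x,y)$, keeping only a cheapest placement per signature
        \EndIf
      \EndFor
    \EndFor
  \EndIf
\EndFor
\State \Return a schedule of least value in the table of the two outermost cells
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Let $\gamma=0$ and $U\ge0$. On instances of depth at most $k$, and in particular on tapes with $k$ tracks, \Split solves \SLTSP exactly in time $N^{O(k)}$.
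\end{theorem}
\begin{proof}
The set $\F(x,y)$ is the disjoint union of $\F(x,z)$, $\F(z,y)$, and its files that contain $z$. Hence every entry of $T(x,y)$ is a placement of $\F(x,y)$.

Fix an optimal schedule, and let $\Pi(x,y)$ be the restriction of its placement to $\F(x,y)$. We prove by induction that, for every good pair, $T(x,y)$ contains a placement with the signature of $\Pi(x,y)$ and no larger cost. This is clear if $\F(x,y)$ is empty. Otherwise, take $z$ from Corollary~\ref{cor:split}(ii). Take $A$ and $B$ from the induction hypothesis, and let $C$ agree with the optimal schedule. By the observation above, $A\cup B\cup C$ is a placement with the signature of $\Pi(x,y)$ and no larger cost. By Corollary~\ref{cor:split}(i), it has at most $82k+1$ runs, so it is considered for $T(x,y)$. The claim for the outermost pair shows that the output is optimal.

There are $O(N)$ cells and at most $N^4$ descriptions of a run, so each table has $N^{O(k)}$ entries. There are at most $N^k$ choices for $C$. The running time follows.
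\end{proof}

The same algorithm handles large weights approximately.

\begin{corollary}\label{cor:fptas}
Let $\gamma=0$, $U\ge0$, and $0<\varepsilon\le1$. If the numbers $n(f)$ are written in binary and the depth is at most $k$, a schedule of value at most $(1+\varepsilon)\OPT$ can be found in time $(2|\F|\log_2 N/\varepsilon)^{O(k)}$.
\end{corollary}
\begin{proof}
Put $\delta=\varepsilon/(2|\F|)$. Let the \emph{levels} be $0$ and the powers $1,1+\delta,(1+\delta)^2,\dots$ up to the first one that exceeds $2N$. Modify the definition of a placement so that $f$ may receive any interval $(u,P(f)]$ in which $u$ is a level and $P(f)$ is the least level that is at least $u+n(f)$. Schedules now correspond to the placements of $\F$ that have a single run with lower end $0$. Backward induction on $i$ gives
\[
P_i\le P(f_i)\le(1+\delta)^{|\F|-i+1}P_i\le(1+\varepsilon)P_i .
\]
Run \Split, and return such a placement that minimizes its cost plus $P(f_1)\tau(f_0,f_1)$. The induction in Theorem~\ref{thm:exact} applies unchanged to the placement of an optimal schedule, so the output has value at most $(1+\varepsilon)\OPT$. There are $O(|\F|\log N/\varepsilon)$ levels, which gives the running time.
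\end{proof}

\subsubsection*{An approximation scheme for any number of tracks}

\begin{theorem}\label{thm:ptas}
Let $U=0$ and $\gamma\ge0$. For every fixed $\varepsilon>0$, there is a deterministic polynomial-time $(1+\varepsilon)$-approximation algorithm for \SLTSP in which $\gamma$ and the number of tracks are part of the input.
\end{theorem}
\begin{proof}
Assume that $\varepsilon\le1$, and put $K=\lceil4/\varepsilon^2\rceil$. We first reduce the problem to tours with at most $K+1$ segments. We then replace the tape by graphs of bounded treewidth, in which such tours can be optimized exactly.

Let $N\ge p>p'\ge0$ be integers. A \emph{tour from $p$ to $p'$} is a sequence of distinct files with $N-p'$ requests in total, divided into $r\le K+1$ nonempty consecutive segments $F_1,\dots,F_r$. Let $g_j$ be the last file of $F_j$, and put $g_0=f_0$. When the sequence is executed from the initial state, let $d_j$ be the time between the start of $g_{j-1}$ and the start of $g_j$. The \emph{charge} of the tour is
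\[
\sum_{j=1}^r w_jd_j+p'\,\tau(g_r,f_0),\qquad\text{where } w_j=\min\{p,\ N-n(F_1\cup\dots\cup F_{j-1})\}.
\]
A \emph{chain} consists of one tour from $p_{i-1}$ to $p_i$ for each $i$, where $N=p_0>p_1>\cdots$ is a sequence that ends at $0$.

\begin{lemma}\label{lem:chain}
Every chain can be converted into a schedule whose value is at most the total charge of the chain. Some chain has total charge at most $(1+\varepsilon)^2\OPT$.
\end{lemma}
\begin{proof}
Execute the tours in order, returning to the initial position and track after each one. At most $p$ requests are pending when the tour from $p$ to $p'$ begins. Hence at most $w_j$ are pending during the time counted by $d_j$, and at most $p'$ are pending once $g_r$ has started. The sum of the response times is the integral over time of the number of pending requests, so it is at most the total charge. Deleting the returns and the repeated reads delays no file.

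For the second statement, divide an optimal schedule greedily into segments $S_1,\dots,S_t$. If $f_i$ is the first file of $S_j$, put $Q_j=P_i$, and let $S_j$ contain all files $f_{i'}$ with $i'\ge i$ and $P_{i'}>Q_j/(1+\varepsilon)$. Put $Q_{t+1}=0$. Define $d_j$ for these segments as above, and let $T_j=d_1+\dots+d_j$. Since $Q_{j+1}\le Q_j/(1+\varepsilon)$, we have
\[
V:=\sum_jQ_jd_j\le(1+\varepsilon)\OPT,\qquad \sum_jQ_jT_j=\sum_id_i\sum_{j\ge i}Q_j\le\frac{2V}{\varepsilon}.
\]
Thus some residue class modulo $K$ of the indices $1\le c<t$ satisfies $\sum_c Q_{c+1}T_{c+1}\le\varepsilon V/2$. Call the indices of this class, together with $0$ and $t$, the \emph{cuts}.

For consecutive cuts $c<c'$, form the tour from $Q_{c+1}$ to $Q_{c'+1}$ whose segments are $S_1\cup\dots\cup S_c$ (omitted if $c=0$) and then $S_{c+1},\dots,S_{c'}$. Let $g$ be its last file. With $T_0=0$, its charge is
\[
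Q_{c+1}T_c+\sum_{j=c+1}^{c'}Q_jd_j+Q_{c'+1}\tau(g,f_0).
\]
The last term vanishes if $c'=t$. Otherwise $s(g)\le d_{c'+1}$. The head reaches the exit of $g$ at time $T_{c'}+s(g)$, and seek times are symmetric because $U=0$. Hence $\tau(g,f_0)\le T_{c'}+2d_{c'+1}$. Each cut $c$ other than $0$ and $t$ therefore adds at most $2Q_{c+1}T_{c+1}$ to $V$, and the total charge is at most $(1+\varepsilon)V$.
\end{proof}

Add a fictitious track, the \emph{hub}, at distance $\gamma/2$ from every real track. A \emph{location} is a position on a real track or on the hub. The distance $\dist$ between two locations is the difference of their positions plus the distance between their tracks. This is a metric, and it agrees with the seek times on real tracks. For the rest of the proof, $a(f)$ and $b(f)$ denote locations.

A \emph{model} is a directed graph with arc lengths in which each vertex has a location. It has designated vertices at $a(f)$ and $b(f)$ for every file, including $f_0$, and two kinds of arcs. A \emph{seek arc} $(x,y)$ has length $\dist(x,y)$. Each $f\in\F$ has exactly one \emph{file arc} $e_f=(x,y)$, whose length is at least $\dist(x,a(f))+s(f)+\dist(b(f),y)$. By the triangle inequality, a walk between designated vertices yields a movement of the head that takes no longer and that reads the files whose arcs the walk uses.

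\begin{lemma}\label{lem:model}
For every fixed odd $D\ge3$, one can construct in polynomial time a family of models whose underlying graphs have treewidth $O(D^5)$. Under some probability distribution on this family, the following bounds hold.
\begin{itemize}
\item[(i)] For designated vertices $x$ and $y$, a shortest path of seek arcs from $x$ to $y$ has expected length at most $(1+10/D)\dist(x,y)$.
\item[(ii)] For $f\in\F$, a shortest walk from $a(f)$ to $b(f)$ that uses $e_f$ once, and otherwise only seek arcs, has expected length at most $(1+10/D)s(f)$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{The case $\gamma=0$.} We identify all tracks with the hub. Let $B$ be the least power of two with $B\ge2D^2$. Let $\lambda_f$ be the least power of two with $\lambda_f\ge Ds(f)$, and put $\lambda^*=\max_f\lambda_f$. Choose $z$ uniformly from $\{0,\dots,D-1\}$, and define the grids $G_z(\lambda)=z\lambda^*/D+\lambda\mathbb{Z}$.

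File $f$ is \emph{cut} if its interior contains a point of $G_z(\lambda_f)$. Since $\lambda^*/\lambda_f$ is coprime to $D$, the $D$ grids $G_z(\lambda_f)$ partition $(\lambda_f/D)\mathbb{Z}$. The interior of $f$ contains at most one point of that set, so $f$ is cut with probability at most $1/D$.

If $f$ is cut, $e_f$ is a loop of length $2s(f)$ at $a(f)$. Otherwise, extend $f$ on both sides to the nearest points of $G_z(\lambda_f/B)$, and let $e_f$ join these points in the direction of $f$, with length equal to their distance. Each extension has length at most $\lambda_f/B\le s(f)/D$. The vertices are the designated points and the ends of the file arcs, and consecutive vertices are joined by seek arcs in both directions. Seek distances are exact. The walk in (ii) has length $3s(f)$ if $f$ is cut and at most $(1+4/D)s(f)$ otherwise, so its expected length is at most $(1+6/D)s(f)$.

To bound the treewidth, cover the tape by closed intervals between consecutive points of $G_z(\lambda^*)$, and halve them repeatedly until they have length $1$. Join each interval to its two halves, and join consecutive top-level intervals. This defines a tree. Give an interval $I$ of length $\lambda$ the bag $I\cap G_z(\lambda/B)$, which has $B+1$ points.

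Let $x$ be a point of some bag, and let $\lambda$ be the largest length at which $x$ occurs in a bag. Every interval of length at most $\lambda$ that contains $x$ has $x$ in its bag. If $\lambda<\lambda^*$, only one interval of length $\lambda$ contains $x$, since otherwise $x\in G_z(\lambda)\subseteq G_z(2\lambda/B)$. If $\lambda=\lambda^*$, at most two do, and they are adjacent. So the bags containing $x$ form a subtree. Consecutive points of $G_z(1/B)$ share a bag, as do the ends of each file arc that is not a loop. The path on these grid points, together with these arcs, thus has treewidth at most $B$. Apart from loops, our model arises from it by subdividing and contracting edges, so its treewidth is also at most $B$.

\emph{The case $\gamma>0$.} Call $f$ \emph{long} if $s(f)>D\gamma$, and \emph{short} otherwise. Build the graph above on the hub, keep only the file arcs of the long files, and add $\gamma$ to their lengths.

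Choose $\omega$ uniformly from $[0,D^2\gamma)$. The points of $\omega+D^2\gamma\mathbb{Z}$, called \emph{borders}, divide the line into closed \emph{windows}. Almost surely no designated point is a border. In each window that contains a designated point, add to the hub path $D^3+1$ equally spaced \emph{gates}, including both ends of the window. Their spacing is $\gamma/D$. For each real track with a designated point in the window, create a separate path of seek arcs, in both directions, through these points and the positions of the gates. Join this path to the hub at each gate, in both directions. If a short file $f$ contains no border, $e_f$ is an arc of length $s(f)$ from $a(f)$ to $b(f)$. Otherwise, it is a loop of length $2s(f)$ at $a(f)$.

Each designated vertex is joined to the hub vertex at the same position by a path of length at most $\gamma/2+\gamma/D$. We can now bound the excess length in each case.
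\begin{itemize}
\item A seek between different tracks takes time at least $\gamma$ and has excess at most $2\gamma/D$.
\item A seek of length $\ell$ within one track has excess at most $\gamma$ if it crosses a border, and none otherwise. Its expected excess is at most $\ell/D^2$.
\item A long file has expected excess at most $6s(f)/D+2\gamma+2\gamma/D\le10s(f)/D$.
\item A short file has excess at most $2s(f)+\gamma$ if it contains a border, and none otherwise. This event has probability at most $s(f)/(D^2\gamma)\le1/D$, so the expected excess is at most $3s(f)/D$.
\end{itemize}
These bounds depend on $\omega$ only through the pairs of designated points that a border separates. We may therefore replace $\omega$ by one fixed representative in each gap between the residues of the designated points modulo $D^2\gamma$. This leaves $O(D|\F|)$ models.

The hub, with its gates, has a tree decomposition of width $B$. Add to each bag all gates of every window that contains a vertex of the bag. The hub vertices of a window form a path, so the bags that meet them form a subtree. Hence the result is again a tree decomposition, of width $O(BD^3)=O(D^5)$, and the gates of each window share a bag. Each track path with its file arcs is outerplanar, because the files of one track do not overlap. Take a decomposition of width at most $2$ for it, add the gates of its window to all bags, and attach it to a hub bag containing these gates. This gives the required decomposition of the model.
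\end{proof}

\begin{lemma}\label{lem:walks}
Suppose that we are given a model, a set of forbidden files, and, for $j=1,\dots,r$, vertices $x_j,y_j$ and integers $w_j,q_j\ge0$. Consider the systems of $r$ walks in which walk $j$ goes from $x_j$ to $y_j$ and uses file arcs with exactly $q_j$ requests in total, no file arc is used more than once overall, and no forbidden file is used. If $r$ and the treewidth are bounded by constants, one can find in polynomial time a system that minimizes $\sum_jw_j\cdot(\text{length of walk }j)$, or decide that no system exists.
\end{lemma}
\begin{proof}
Describe each walk by the multiplicities of its arcs. We may take simple paths between file arcs, so multiplicities up to $|\F|+1$ suffice. By Euler's theorem, multiplicities describe a walk from $x_j$ to $y_j$ if and only if out-degree minus in-degree equals $[x=x_j]-[x=y_j]$ at every vertex $x$, and all used arcs lie in the weak component of $x_j$.

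A tree decomposition of any fixed width can be found in linear time if it exists \citep{B96}. Compute one, and put it in the usual form with nodes that introduce a vertex, introduce an arc, forget a vertex, or join two subtrees, where each arc is introduced once \citep[Chapter~7]{CFK15}. Add all $x_j$ and $y_j$ to every bag, so that the root bag consists of these vertices.

A state at a node records the following data for each $j$, restricted to the arcs introduced below the node: the number of requests collected, the imbalance of each bag vertex, which bag vertices are incident to a used arc, and the partition of the bag into weak components. There are polynomially many states, and we store the least cost of each.

When an arc is introduced, we try all its $r$ multiplicities. For a file arc their sum must be at most one, or zero if the file is forbidden. At a join, we add costs, request counts, and imbalances, and we merge incidences and partitions. A vertex may be forgotten only if, for every $j$, its imbalance is zero and it is either unused or in a component with another bag vertex. At the root, we check the imbalances and require every used bag vertex to be in the component of $x_j$. These tests enforce exactly the conditions above.
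\end{proof}

Let $D$ be the least odd integer with $D\ge10/\varepsilon$. For each pair $p>p'$, enumerate $r\le K+1$, the distinct files $g_1,\dots,g_r$, and the numbers $q_j=n(F_j\setminus\{g_j\})$, subject to a total of $N-p'$ requests. These choices determine the $w_j$ and the term $p'\tau(g_r,f_0)$. For each model of Lemma~\ref{lem:model}, apply Lemma~\ref{lem:walks} with $x_j=b(g_{j-1})$ and $y_j=a(g_j)$, forbidding $g_1,\dots,g_r$. Each system found gives a tour in which $d_j$ is at most $s(g_{j-1})$ plus the length of walk $j$. Keep the tour of least charge.

Take a tour from $p$ to $p'$ of minimum charge, and replace its seeks, and its reads of files other than the $g_j$, by the walks of Lemma~\ref{lem:model}. This gives a feasible system whose expected cost is at most $(1+\varepsilon)\sum_jw_j(d_j-s(g_{j-1}))$. Some model attains this bound, so the tour that we keep is within a factor $1+\varepsilon$ of the minimum charge.

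Finally, a shortest-path computation from $N$ to $0$ gives the cheapest chain of the tours that were kept. By Lemma~\ref{lem:chain}, it yields a schedule of value at most $(1+\varepsilon)^3\OPT$. Rescaling $\varepsilon$ completes the proof.
\end{proof}

\subsection{On the hardness of \SLTSP}

We now show that the exponent in Theorem~\ref{thm:exact} has the right order of growth, assuming ETH.

\begin{theorem}\label{thm:hard}
Let $U=\gamma=0$, and let every file have one request. Then \SLTSP is W[1]-hard when parameterized by the number $k$ of tracks, even if positions are written in unary. Unless ETH fails, it cannot be solved in time $g(k)(N+m)^{o(k)}$ for any computable function $g$.
\end{theorem}
\begin{proof}
An instance of Grid Tiling consists of sets $S_{ij}\subseteq\{0,\dots,\nu-1\}^2$ for $1\le i,j\le\kappa$, where we assume $\nu\ge2$. The task is to choose $(\alpha_{ij},\beta_{ij})\in S_{ij}$ so that $\alpha_{ij}=\alpha_{i+1,j}$ and $\beta_{ij}=\beta_{i,j+1}$ wherever these are defined. This problem is W[1]-hard in $\kappa$ and has no $g(\kappa)\nu^{o(\kappa)}$ algorithm unless ETH fails \citep[Theorem~14.28]{CFK15}. It suffices to reduce it, in polynomial time, to \SLTSP with $O(\kappa)$ tracks and with $N+m$ polynomial in $\kappa$ and $\nu$. We pass through two intermediate problems.

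\paragraph{A quadratic program.}
Put $\mu=\nu^2$. For each pair $(i,j)$, introduce five variables $A_{ij}$, $A'_{ij}$, $B_{ij}$, $B'_{ij}$, $E_{ij}$ with values in $\{0,\dots,\mu\}$. Impose the list constraints
\[
A_{ij}\in\{0,\dots,\nu-1\},\qquad B_{ij}\in\nu\mathbb{Z},\qquad E_{ij}\in\{\mu-\alpha-\nu\beta:(\alpha,\beta)\in S_{ij}\}.
\]
Require each of the following sums to equal $\mu$, wherever it is defined:
\[
A_{ij}+B_{ij}+E_{ij},\quad A_{ij}+A'_{ij},\quad A'_{ij}+A_{i+1,j},\quad B_{ij}+B'_{ij},\quad B'_{ij}+B_{i,j+1}.
\]
The first equation forces $(A_{ij},B_{ij}/\nu)\in S_{ij}$, and the others copy values to adjacent pairs. So the system is solvable if and only if the Grid Tiling instance is.

Rename the variables $X_1,\dots,X_t$, listing the pairs $(i,j)$ row by row. Join two indices by an \emph{edge} if their variables occur in a common equation; two variables share at most one equation. Every index has degree at most $4$, and the ends of an edge differ by at most $10\kappa$. Let $\Phi(X)$ be the number of violated list constraints plus the sum of the squared errors of the equations. Then $\min\Phi=0$ for a solvable instance, and $\min\Phi\ge1$ otherwise. Since $2X_uX_v=X_u^2+X_v^2-(X_u-X_v)^2$, we can write
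\begin{equation}\label{eq:Phi}
\Phi(X)=\sum_u\varphi_u(X_u)-\sum_{\text{edges }uv}(X_u-X_v)^2,
\end{equation}
where each $\varphi_u$ takes integer values of magnitude $O(\mu^2)$.

\paragraph{A slot problem.}
In the second problem, there is a sequence of \emph{slots}, and each slot $\xi$ has an integer price $\pi_\xi$. The slots are partitioned into pairs, and each pair belongs to a \emph{job}, which is either \emph{light} or \emph{heavy}. A \emph{selection} picks one slot for each job. Its \emph{value} is the sum of the selected prices plus $I$, where $I$ counts the pairs of a light job and a heavy job in which the light job has the earlier selected slot.

For each index $u$, we create a group $L_u$ of $\mu$ light jobs and a group $C_u$ of heavy jobs. For each edge $uv$ with $u<v$, we create a group $H_{uv}$ of heavy jobs. We call $u$ the \emph{owner} of all these groups. The sequence of slots consists of the following blocks, for $u=1,\dots,t$ in turn:
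\begin{enumerate}
\item the first slots of the jobs of $L_u$;
\item the first slots of the jobs of $C_u$;
\item for each edge $e$ at $u$, a block with one slot of each job of $H_e$;
\item the second slots of the jobs of $L_u$;
\item the second slots of the jobs of $C_u$.
\end{enumerate}
Let $X_u$ be the number of jobs of $L_u$ that select their first slot. A slot in item 2 or 3 is then preceded by $(u-1)\mu+X_u$ light jobs, and a slot in item 5 by $u\mu$. Once the light jobs are fixed, each heavy job can select its better slot independently of the others.

The group $H_{uv}$ has two jobs for each integer $\theta\in[-\mu,\mu]$. Their slots have price $-(u-1)\mu$ at $u$ and price $\theta-(v-1)\mu$ at $v$. For integers $|z|\le\mu$, we have $\sum_{\theta=-\mu}^{\mu}|z-\theta|=z^2+\mu(\mu+1)$. So the least contribution of this group is
\begin{equation}\label{eq:edge}
\sum_{\theta=-\mu}^{\mu}2\min\{X_u,X_v+\theta\}=(2\mu+1)(X_u+X_v)-(X_u-X_v)^2-\mu(\mu+1).
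\end{equation}

It remains to produce the terms $\psi_u(x)=\varphi_u(x)-(2\mu+1)\deg(u)\,x$. The group $C_u$ has $\rho$ jobs for each $\theta\in\{1,\dots,\mu-1\}$, with first price $-(u-1)\mu$ and second price $\theta-u\mu$. Its least contribution is $\chi(X_u)$, where $\chi(x)=\rho\sum_{\theta=1}^{\mu-1}\min\{x,\theta\}$. All second differences of $\chi$ on $\{0,\dots,\mu\}$ equal $-\rho$. We can therefore choose a positive integer $\rho=O(\mu^2)$ for which every $\psi_u-\chi$ is convex. The $i$-th job of $L_u$ gets first price $(\psi_u-\chi)(i)-(\psi_u-\chi)(i-1)$ and second price $0$. The first prices are nondecreasing in $i$, so the least price of $L_u$ for a given $X_u$ is $(\psi_u-\chi)(X_u)-\psi_u(0)$.

By \eqref{eq:Phi} and \eqref{eq:edge}, the least value of a selection is $c^*+\min\Phi$ for a known constant $c^*$. The number $q$ of jobs and all prices are polynomially bounded. Number the jobs $1,\dots,q$ in nondecreasing order of their owners, and order the slots within each block by job number.

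\paragraph{The tape.}
We use an even scale $\Lambda$, positive offsets $\delta_\xi$, and a distance $Z$, all fixed below. We allow negative positions, which a final translation removes. There are three kinds of files.
\begin{itemize}
\item Job $i$ has a \emph{loop} on $[4i\Lambda,(4i+2)\Lambda]$, formed by one rightward file and one leftward file that both span this interval. If the job is heavy, the rightward file is split into two equal files. The left end of the loop is the \emph{port} of the first slot of the job, and the right end is the port of the second. The \emph{station} of slot $\xi$ is the point outside the loop at distance $\delta_\xi$ from its port.
\item The \emph{backbone} is a sequence of $2q+1$ files, each starting where the previous one ends. It leads from the initial position $(4q+4)\Lambda$, through all stations in the order of their slots, to position $0$.
\item There are $J=\Lambda/2$ \emph{far} files. They are the leftward files $[-Z-i,-Z-i+1]$ for $i=1,\dots,J$.
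\end{itemize}
The files of the loops and of the backbone are called \emph{central}. Let $n_0$ be their number and $S$ their total size.

Each selection defines a \emph{canonical} schedule, which reads the backbone in order. At each selected station, it seeks to the port, reads once around the loop, and seeks back. It ends by reading the far files from right to left.

Suppose first that all offsets are zero. Then the sum of the response times of the central files in a canonical schedule has the form
\begin{equation}\label{eq:ideal}
\Lambda\Big(c_0+\sum_{\xi\text{ selected}}c_\xi+4I\Big).
\end{equation}
To see this, write it as the sum of $s(f)$ over the pairs of central files in which $f$ is read before $f'$. Pairs within the backbone contribute a constant. Pairs within one loop, or between that loop and the backbone, contribute an amount that depends only on the slot selected for that loop. Two different loops contribute $4\Lambda$ times the number of files in the later one. This is constant for jobs of the same kind. For a light job and a heavy job, it is $12\Lambda$ if the light job comes first and $8\Lambda$ otherwise. The numbers $c_0$ and $c_\xi$ are nonnegative integers that are polynomially bounded, easy to compute, and independent of $\Lambda$.

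We now set
\begin{align*}
\Gamma&=1+c_0+\sum_\xi c_\xi+4q^2+4\max_\xi|\pi_\xi|, & \Delta&=(4q+4)\Gamma, & \delta_\xi&=\Delta+4\pi_\xi-c_\xi,\\
Z&=J\big(S+J+(2q+1)\Delta\big), & \Lambda&=8\Delta n_0^2. &&
\end{align*}
All these numbers are polynomially bounded, and $\Delta-\Gamma\le\delta_\xi\le\Delta+\Gamma\le2\Delta$.

\begin{lemma}\label{lem:canonical}
Put $V_0=J(S+Z)+J(J-1)/2$. If a selection has value $y$, the value of its canonical schedule differs from $V_0+\Lambda(q\Delta+c_0+4y)$ by less than $\Lambda$. Moreover, some optimal schedule is canonical.
\end{lemma}
\begin{proof}
The offsets change the size of each backbone file by at most $4\Delta$, and they introduce seeks of length at most $2\Delta$. Hence the contribution of the central files differs from \eqref{eq:ideal} by at most $6\Delta n_0^2<\Lambda$. The far files contribute $V_0+2J\sum\delta_\xi=V_0+\Lambda\sum\delta_\xi$, where the sum is over the selected slots. The terms $c_\xi$ cancel, which proves the first statement.

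The central files contribute at most $\Gamma\Lambda=2\Gamma J$, so every canonical schedule has value at most
\[
V_0+J\big(2q(\Delta+\Gamma)+2\Gamma\big)<V_1:=V_0+J(2q+1)(\Delta-\Gamma).
\]
Consider an optimal schedule, whose value is therefore less than $V_1$. If it read a central file after a far file, then $J+1$ requests would each wait at least $Z$. Since $(J+1)Z\ge V_1$, all central files come first.

Let $W$ be the walk that reads the central files in this order and then seeks to position $0$. Let $Y$ be the total length of its seeks. The $i$-th far file of the schedule starts no earlier than $S+Y+Z+i-1$, so the schedule has value at least $V_0+JY$. Thus $Y<(2q+1)(\Delta-\Gamma)<\Lambda$. Two distinct endpoints of central files are at distance at least $\Lambda$, unless they are a station and its port. Hence every seek of positive length in $W$ joins a station and its port, and there are at most $2q$ such seeks.

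View $W$ as a walk in a directed graph whose vertices are these endpoints and whose arcs are files and seeks. It must enter and leave the vertex set of each of the $q$ loops, so it does so exactly once per loop. At each port, one file ends and one file begins, and $W$ enters the port as often as it leaves it. So the two seeks of a loop use the same port, and the whole loop is read between them. Removing these excursions leaves the backbone in order. Thus $W$ is the first part of a canonical schedule. That schedule attains the lower bound above for each far file, so it is optimal.
\end{proof}

By Lemma~\ref{lem:canonical}, the Grid Tiling instance is solvable if and only if
\[
\OPT\le V_0+\Lambda(q\Delta+c_0+4c^*+1).
\]

\paragraph{The number of tracks.}
Consider the backbone files that start at a station in one of the at most $8$ blocks of index $u$, leaving aside the last file of the backbone. The stations of a block are visited from left to right, and one further file leads to the next block. These files therefore have depth at most $16$. They lie in the stretch of tape spanned by the stations of the jobs with owners in $[u-10\kappa,u+1]$. Jobs are arranged by owner, and every index owns a job, so each point belongs to $O(\kappa)$ such stretches. The loops, the far files, and the first and last backbone files add only a constant to the depth.

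The instance thus has depth $d=O(\kappa)$. Intervals of depth $d$ can be partitioned greedily into $d$ classes with disjoint interiors. Doing this for each direction places all files on $2d=O(\kappa)$ tracks of alternating direction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We studied the extension of the Linear Tape Scheduling Problem to serpentine tapes, with constant speed and all requests available at time zero. Without mechanical penalties, the problem is polynomial for every fixed number of tracks, the exponent must grow linearly with that number under ETH, and there is a PTAS when the number is unbounded. The exact algorithm also allows reversal penalties, and the PTAS also allows a uniform penalty for track changes.

Neither algorithm handles both penalties at once. Proposition~\ref{prop:free} fails when track changes take time, and we do not know whether two tracks remain tractable in that case. The rounding in Lemma~\ref{lem:model} can introduce reversals, so it does not give a PTAS for $U>0$. It also remains open whether the problem has an approximation scheme whose exponent is independent of $\varepsilon$, and which guarantees are possible for response times when requests have release times.

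\end{document}
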